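# Decision Tree Classification in Reading Time: Data Structures and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly an example can be classified by a given, arbitrarily unbalanced decision tree once the tree has been preprocessed. In their work on optimal pruning, Harviainen, Sommer, Sorge, and Szeider (2025) obtained $O(d\log^2 s)$ time for a tree with $s$ cuts on $d$ features. We show that the size of the tree need not enter the running time at all. If feature values are polynomially bounded integers, a data structure of size $O(s^{1+\varepsilon})$ finds the leaf of an example $e$ in $O(d_e)$ time, where $d_e\le d$ counts the distinct features on the path of $e$. These features have to be read, so the bound is optimal for every reasonable tree and every example. For real values accessed only by comparisons, we obtain the optimal time $O(d_e+\log s)$ with the same space, and $O(d_e\log\log s+\log s)$ with linear space. Rebuilding the tree cannot replace the data structure: an equivalent tree of comparable depth may need $s^{\Omega(\log s)}$ leaves.

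## 1 Introduction

Decision trees are among the simplest models in machine learning (Breiman et al., 1984; Quinlan, 1993). To classify an example, one follows its path from the root to a leaf. This is done whenever the model is used. It is also done during pruning, where one needs to know which training examples reach which node. If the tree is unbalanced, the path may be almost as long as the tree is large, even though it only ever tests a few features.

Harviainen et al. (2025) met this issue when analyzing optimal subtree replacement, where classifying the examples can cost more than the optimization itself. Using heavy–light decompositions, they classify an example in $O(d\log^2 s)$ time after $O(ds)$ preprocessing (their Lemma 3.2). This leads to a question that, to our knowledge, has not been considered: *what is the true cost of classifying with a given tree, and does it depend on the size of the tree at all?*

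Known techniques give partial answers. Centroid decomposition finds the leaf with $O(\log s)$ tests of the form "does the example reach node $v$?" (see, e.g., Dahiya and Mahajan, 2022), and thus in $O(d\log s)$ time. Geometrically, our task is a case of point location among disjoint axis-parallel boxes. That problem is well understood for $d\le3$ (Chan, 2013; Chan et al., 2018), but the classical structures for larger $d$ lose a logarithmic factor per dimension (Edelsbrunner et al., 1986). Closest in spirit is the result of Gao et al. (1993) that the minimum of $d$ numbers from a universe of size $M$ can be found with $\Theta(d+\log M)$ unary predicates. There, $d$ and the logarithm add up instead of multiplying, but only for one specific function.

**Problem statement.** We consider the following data-structure problem.

> **Decision Tree Classification**
> *Instance:* A decision tree $T$ with $s$ cuts on $d$ features, which may be preprocessed.
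> *Query:* Given an example $e$, return the leaf of $e$ in $T$.

Let $d_e$ be the number of distinct features tested on the path of $e$. Then $d_e\le d_T\le d$, where $d_T$ is the largest such number over all root-to-leaf paths. Harviainen et al. (2025) found $d_T$ to be small on benchmark data.

**Results on data structures.** Table 1 gives an overview. For integer features, classification takes only a constant factor longer than reading the features on the path, however often the path tests them. For real features, the dependence on $s$ becomes additive, and in expectation $\log s$ can be replaced by the entropy of the leaf (Corollary 4.4). We also obtain a faster algorithm for subtree replacement (Corollary 4.5).

| Method | Features | Space | Query time |
|---|---|---|---|
| Harviainen et al. (2025) | real | $O(ds)$ | $O(d\log^2 s)$ |
| Centroid decomposition | real | $O(ds)$ | $O(d\log s)$ |
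| Theorem 4.2 | integers below $s^{O(1)}$ | $O(s^{1+\varepsilon})$ | $O(d_e)$ |
| Theorem 4.3 | real | $O(s^{1+\varepsilon})$ | $O(d_e+\log s)$ |
| Theorem 4.3 | real | $O(s)$ | $O(d_e\log\log s+\log s)$ |

*Table 1: Old and new bounds. Here $\varepsilon>0$ is any constant. No hidden constant depends on $d$.*

The main difficulty is that a fast search must reuse what it has learned about each feature, and there are exponentially many such states of knowledge. We therefore distribute the features among small precomputed automata, called *agents*. Each agent searches on its own and occasionally asks whether the example reaches some node. We answer these questions in amortized constant time by letting the agents guess the answers, and we limit the work lost on wrong guesses with the heap-selection algorithm of Frederickson (1993). The exponential weights that steer our searches resemble those used for searching with lies (Rivest et al., 1980), and the recursion that reduces the space follows the pattern of van Emde Boas (1977).

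**Results on lower bounds.** Our two bounds with $O(s^{1+\varepsilon})$ space are optimal for each individual reasonable tree (Proposition 5.1). For integer features, a known bound for predecessor search shows that $s^{1+o(1)}$ space does not suffice. One might hope to avoid data structures by computing an equivalent tree of small depth, as Vidal and Schiffer (2020) do for ensembles. We show that this can require superpolynomial size (Theorem 5.2).

## 2 Preliminaries

Logarithms are to base 2, and $[a,b]$ denotes the set of integers from $a$ to $b$. A *decision tree* $T$ is an ordered binary tree whose leaves carry class labels. Each inner node, or *cut*, has a feature $i\in[1,d]$ and a threshold $\theta$. It sends an example $e\in\mathbb R^d$ left if $e[i]\le\theta$ and right otherwise. We assume that $T$ has $s\ge4$ cuts and that every feature occurs in $T$, so $d\le s$. Every node counts as its own ancestor and descendant. In a *reasonable* tree (Harviainen et al., 2025), every leaf is reached by some training example. Our algorithms do not need this property.

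*Walls.* A *halfspace* is a set $\{e: e[i]\le\theta\}$ or $\{e:e[i]>\theta\}$, and its *direction* is $(i,\le)$ or $(i,>)$, respectively. Halfspaces of the same direction are nested. Each edge on the path from the root to a node $v$ imposes a halfspace. For each direction that occurs, we call the smallest of these halfspaces a *wall* of $v$. Let $f(v)$ be the number of walls of $v$, and let the *box* $B(v)$ be their intersection.

An example reaches $v$ if and only if it lies in $B(v)$, and incomparable nodes have disjoint boxes. Every node $v$ on the path of $e$ has $f(v)\le2d_e$. We repeatedly use the following property.

> **(W)** If $v$ is a descendant of $u$ and $H$ is a wall of $u$, then $v$ has a wall $H'\subseteq H$ of the same direction.

Given a set $K\subseteq\mathbb R^d$, which will represent our knowledge about $e$, a wall $H$ is *open* if $K\not\subseteq H$. By (W), if $u$ has an open wall in some direction, then so do all its descendants.

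*Model of computation.* We use a RAM with words of $\Theta(\log s)$ bits and random access to the entries of $e$. A threshold occupies one cell. In the *integer model*, the entries of $e$ lie in $[0,U-1]$, where $U\le s^\kappa$ for a constant $\kappa$. In the *comparison model*, they are arbitrary reals that can only be compared with stored thresholds. Preprocessing is randomized and its time is bounded in expectation. The resulting structures are always correct, and queries are deterministic with worst-case time bounds.

A *rank query* refers to a feature $i$ and a stored list $\theta_1<\dots<\theta_r$. It returns the index $a$ with $\theta_a<e[i]\le\theta_{a+1}$, where $\theta_0=-\infty$ and $\theta_{r+1}=\infty$. An *elementary step* is a RAM operation or a single comparison.

*Selection.* Our algorithms use one result as a black box.

**Theorem 2.1** (Frederickson, 1993; Kaplan et al., 2019, Theorems 3.3 and 4.1). *Suppose that $g$ sorted lists are each given by their first item and a constant-time successor operation. Then the set of the $N$ smallest items can be found deterministically in $O(g+N)$ time.*

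The items are not returned in sorted order, and the lists may be generated on demand. If there are fewer than $N$ items, padding the lists with $\infty$ lets the algorithm return all of them.

## 3 Algorithms for Skeletons

We first locate an example relative to a small set of nodes, for which we can afford polynomial space. A *skeleton* is a nonempty set $S$ of nodes of $T$ that is closed under lowest common ancestors. The ancestor relation makes $S$ a rooted tree in which each node has at most two children. Let $S_u$ be the set of descendants of $u$ in $S$. For an example $e$ that reaches the root of $S$, the *target* is the lowest node of $S$ that $e$ reaches.

Throughout this section, $S$ has at most $b\ge2$ nodes, each with at most $\varphi\ge1$ walls. These walls are given, and $e$ reaches the root of $S$.

**Theorem 3.1.** *There is an absolute constant $c\ge1$ with the following property. In $O(\varphi b^c)$ space and expected time, one can build a structure that finds the target with $O(\varphi)$ elementary steps and $O(\varphi)$ rank queries on lists of length $O(b^{1/\varphi})$.*

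We begin with the case of few walls, where all states of the search can be tabulated.

**Lemma 3.2.** *Theorem 3.1 holds if $\varphi\le\log b$.*

*Proof.* **Construction:** Let $r=9\lceil b^{1/\varphi}\rceil$. A state is a nonempty box $K$ known to contain $e$, initially the box of the root of $S$. A node $v\in S$ is *undecided* if $B(v)$ meets $K$ but does not contain it. Its weight is $r^{j}$, where $j\ge1$ is its number of open walls. Let $W$ be the total weight of the undecided nodes.

The nodes whose boxes contain $K$ form a chain; let $u$ be the lowest one. If no node is undecided, then $u$ is the target. Otherwise, every undecided node is a descendant of a child of $u$, and that child has an open wall. By (W), there are at most two directions such that every undecided node has an open wall in one of them. Choose one such wall for each undecided node.

For each of the two directions, sort the corresponding nodes by the thresholds of their chosen walls. List the thresholds at which the cumulative weight first reaches $W/r,2W/r,\dots$. The list has at most $r$ entries. The nodes whose thresholds lie strictly between two consecutive entries, including $\pm\infty$, weigh at most $W/r$ in total. A *round* performs a rank query on each list and intersects $K$ with the outcomes.

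**Running Time:** Consider a chosen wall whose threshold is not strictly inside the interval returned for its list. It either contains the new box or is disjoint from it. Hence its node either loses a factor of at least $r$ in weight or stops being undecided. The other undecided nodes weigh at most $2W/r$. No weight increases and no node becomes undecided, so the new total is at most $3W/r\le W/\sqrt r$. Initially $W\le br^\varphi\le r^{2\varphi}$. After at most $4\varphi$ rounds we have $W\le1$, so no node is undecided.

**Space:** A round has at most $(r+1)^2$ outcomes, so there are at most $2(r+1)^{8\varphi}$ states. This is $b^{O(1)}$ because $r+1\le19b^{1/\varphi}$ and $\varphi\le\log b$. We precompute the lists and successors of each state in $b^{O(1)}$ time. ∎

For the rest of this section, let $\varphi>\log b$. Now there may be too many states to tabulate, so we partition the directions into groups. For a group $G$, a *$G$-wall* is a wall whose direction lies in $G$.

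**Lemma 3.3.** *In $O(b\varphi)$ expected time, the directions of the walls of $S$ can be partitioned into $g$ possibly empty groups, where $1\le g\le4\varphi/\log b$, such that each node of $S$ has at most $6\log b$ walls in each group.*

*Proof.* Let $g_0=\lceil\varphi/\log b\rceil$, and assign each direction independently and uniformly to one of $g_0$ groups. Let $f_G(v)$ be the number of $G$-walls of $v$. Then
$$\mathbb E\big[2^{f_G(v)}\big]\le(1+1/g_0)^\varphi\le\exp(\log b)\le b^{3/2}.$$
By Markov's inequality, $\sum_{v,G}2^{f_G(v)}\le g_0b^3$ holds with probability at least $1-b^{-1/2}>1/4$. We repeat the assignment until it holds. Each trial takes $O(b\varphi)$ time.

Call a pair $(v,G)$ *overloaded* if $f_G(v)>6\log b$. For such a pair, $f_G(v)\le2^{f_G(v)/2}\le2^{f_G(v)}/b^3$. Thus the overloaded pairs involve at most $g_0$ walls in total. Move the direction of each of these walls into a group of its own. This leaves no overloaded pair and at most $2g_0\le4\varphi/\log b$ groups. ∎

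An *agent* for a group $G$ is a binary tree of states of three kinds.

- A *comparison state* tests whether $e$ lies in a stored halfspace.
- A *question state* names a node $u\in S$ and expects an answer to the question "is $e\in B(u)$?".
- A *final state* is a leaf and stores at most three nodes of $S$.

A *run* starts at the root and evaluates all comparisons on $e$, but it may receive arbitrary answers to its questions. A state is *genuine* if it lies on the run in which all answers are true. The next lemma gives agents that check their own part of a question before asking it.

**Lemma 3.4.** *For each group $G$, an agent of depth $O(\log b)$ with the following properties can be built in $b^{O(1)}$ time.*

1. *If any run reaches a question about $u$, then $e$ lies in all $G$-walls of all ancestors of $u$.*
2. *The genuine final state stores the target.*

*Proof.* **Construction:** A state is described by a box $K$ and a set $A\subseteq S$ of *candidates*, initially $K=\mathbb R^d$ and $A=S$. A candidate with $j$ open $G$-walls has weight $2^j$, and all other nodes have weight $0$. Let $W$ be the total weight and $W(u)$ the weight of $S_u$. If $W<4$, the state is final and stores $A$. Otherwise, let $u$ be a lowest node with $W(u)\ge W/4$.

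*Case 1: $u$ has an open $G$-wall.* By (W), each candidate in $S_u$ has an open wall of the same direction. Let $H$ be a weighted median of these walls. Thus, the set $A^+$ of candidates in $S_u$ whose wall contains $H$ weighs at least $W(u)/2$. So does the set $A^-$ of candidates in $S_u$ whose wall is contained in $H$. The state tests whether $e\in H$. Its successor is $(K\cap H,A)$ if so, and $(K\setminus H,A\setminus A^-)$ otherwise.

*Case 2: $u$ has no open $G$-wall.* The state asks about $u$. Its successor is $(K,A\cap S_u)$ for the answer yes and $(K,A\setminus S_u)$ for the answer no.

**Correctness:** Only comparisons change $K$, so $e\in K$ on every run. At a question about $u$, all $G$-walls of $u$ contain $K$. Property 1 now follows from (W). A comparison only removes candidates whose boxes do not contain $e$. Moreover, $e\in B(u)$ holds if and only if the target lies in $S_u$. Hence the target remains a candidate as long as all answers are true, which gives Property 2.

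**Depth and Size:** No weight ever increases. In Case 1, either the weights in $A^+$ are at least halved or $A^-$ is removed. So $W$ drops by at least $W(u)/4\ge W/16$. In Case 2, the node $u$ itself weighs at most $1\le W/4$, and each of its at most two child subtrees weighs less than $W/4$. Thus $W/4\le W(u)\le3W/4$, and either answer removes at least $W/4$.

Initially $W\le b\cdot2^{6\log b}=b^7$. Hence the depth is $O(\log b)$ and there are $b^{O(1)}$ states. Each is computed from the at most $6b\log b$ walls of the group in $b^{O(1)}$ time. ∎

Together, the agents have only $O(g\log b)=O(\varphi)$ genuine states. It remains to supply the answers, and computing even one of them directly may take $\varphi$ comparisons. We instead let the agents proceed on the hypothesis that $e$ reaches a given node $z$. By Property 1, an ancestor of $z$ is confirmed once *every* agent has asked about it or about a node below it. We advance the agents at roughly the same pace down the path to $z$, so that a constant fraction of their work is confirmed.

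**Lemma 3.5.** *Suppose that each agent is in a genuine state, and let $z\in S$. Given tables of depths and lowest common ancestors in $S$, we can either decide whether $e\in B(z)$ or find a genuine final state. This takes $O(g+a)$ elementary steps and advances the agents to genuine states by a total of $a\ge0$ transitions.*

*Proof.* **Speculative Runs:** For each agent, we define a list of states that starts with its current state. A comparison state is followed by its successor on $e$. A question about $u$ is treated as follows.

- If $u$ is a proper ancestor of $z$, we answer yes and call this answer a *guess*.
- If $u\in S_z$, the list ends and its last state is *accepting*.
- If $u$ and $z$ are incomparable, we evaluate the cut at their lowest common ancestor on $e$. If $e$ lies on the side of $z$, we answer no, which is true. Otherwise $e\notin B(z)$; the list ends and its last state is *rejecting*.

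A list also ends at a final state. We call rejecting and final states *halting*.

The *key* of a state is the largest depth in $S$ of a node about which a guess was made earlier in its list, or $0$ if there is none. The root of $S$ has depth $0$. Order all states by key, breaking ties first by agent and then by position in the list. Every list is then sorted. The successor of a state and its key can be computed in constant time.

**Correctness of the Guesses:** We claim that a state $\sigma$ is genuine if no halting state is smaller than $\sigma$. Let $\tau$ be the key of $\sigma$, and let $y$ be the ancestor of $z$ at depth $\tau$. All guesses before $\sigma$ concern ancestors of $y$, so it suffices to show that $e\in B(y)$. This is clear if $\tau=0$.

Let $\tau>0$ and consider the list of any group $G$. If it ends in an accepting state, it contains a question about a descendant of $z$. Otherwise it ends in a halting state, whose key is at least $\tau$, so it contains a question about an ancestor of $z$ of depth at least $\tau$. In both cases the agent asks about a descendant of $y$. By Lemma 3.4, $e$ lies in all $G$-walls of $y$. As $G$ was arbitrary, $e\in B(y)$, which proves the claim.

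The same argument shows that $e\in B(z)$ if all lists end in accepting states.

**Algorithm:** For $N=g,2g,4g,\dots$, use Theorem 2.1 to compute the set $Q_N$ of the $N$ smallest states. Stop at the first $N$ for which $Q_N$ contains a halting state or has fewer than $N$ elements.

If $Q_N$ contains a halting state, then it contains the smallest one, which is genuine by the claim. This state is either final or proves that $e\notin B(z)$. Otherwise $Q_N$ contains all states and none is halting, so $e\in B(z)$.

If we stopped with $N>g$, then $Q_{N/2}$ consists of $N/2$ states that are smaller than every halting state. They are genuine and form prefixes of the lists. Move each agent to its last state in $Q_{N/2}$, if it has one. This makes $a\ge N/2-g$ transitions. If we stopped with $N=g$, we move no agent.

**Running Time:** All selections together take $O(N)=O(g+a)$ steps. ∎

*Proof of Theorem 3.1.* By Lemma 3.2, we may assume $\varphi>\log b$. We store the agents, the tables for Lemma 3.5, the walls, and a centroid decomposition of $S$. This takes $\varphi\cdot b^{O(1)}$ space and expected time.

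A query places each agent in its initial state and maintains a connected subset $C\subseteq S$ containing the target, initially $C=S$. While $|C|\ge2$, the decomposition provides an edge that splits $C$ into two parts of size at most $(2|C|+1)/3$. Such an edge exists because all degrees are at most three. We apply Lemma 3.5 to its lower endpoint $z$, keeping the states of the agents between calls. If this decides whether $e\in B(z)$, we continue with the part containing the target. If it yields a genuine final state, we test the walls of the at most three stored nodes in $O(\varphi)$ steps and return the lowest node whose box contains $e$.

There are $O(\log b)$ calls, and each agent advances $O(\log b)$ times over all calls. The total is $O(g\log b+\varphi)=O(\varphi)$ elementary steps. ∎

## 4 Algorithms for Decision Trees

We now apply Theorem 3.1 recursively, using skeletons so small that their polynomial cost is affordable. To obtain a bound in terms of $d_e$, we first divide the tree into layers according to the number of walls.

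**Lemma 4.1.** *Let $2\le X\le s$ and $\Lambda=\log(2\log s/\log X)$. Let $\varphi_0$ be a positive integer and $\varphi_i=2^i\varphi_0$. In $O(s(X+\Lambda))$ expected time, one can build a structure of size $O(sX)$ that finds the leaf of $e$ in stages $i=0,1,\dots$ as follows.*

1. *Stage $i\ge1$ occurs only if $\varphi_i<4d_e$.*
2. *Stage $i$ uses $O(\varphi_i\Lambda)$ elementary steps and rank queries.*
3. *If the rank queries are answered by binary search, stage $i$ takes $O(\varphi_i\Lambda+\log s)$ time.*

*Proof.* **Layers:** A *piece* is a connected set of cuts of $T$. Given an example that reaches its top node, to *leave* the piece means to find the first later node on the example's path that is outside the piece.

Layer $0$ consists of the cuts $v$ with $f(v)\le\varphi_0$, and layer $i\ge1$ of those with $\varphi_{i-1}<f(v)\le\varphi_i$. The components of the layers are pieces. By (W), $f$ is nondecreasing along paths, so $e$ passes through at most one piece per layer. Stage $i$ leaves the piece of layer $i$, if there is one. Statement 1 holds because $f(v)\le2d_e$ on the path of $e$.

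**Construction:** Let $P$ be a piece with $m$ cuts inside layer $i$, and write $\varphi=\varphi_i$. If $m\le\varphi$, we leave $P$ by following the path. Otherwise, put
$$y=Xm/\varphi,\qquad\beta=\max\{2,\;y^{1/(2c)}\}.$$
Process $P$ bottom-up. Mark a cut whenever it forms, together with the descendants connected to it through unmarked cuts of $P$, a set of more than $m/\beta$ cuts. These sets are disjoint, so fewer than $\beta$ cuts are marked. Add the top node of $P$ and close the set under lowest common ancestors. We obtain a skeleton $S\subseteq P$ with at most $2(\beta+1)\le3\beta$ nodes, and every component of $P\setminus S$ has at most $m/\beta$ cuts. Apply Theorem 3.1 to $S$ with $b=3\beta$, and recurse on the components.

**Query and Correctness:** Find the target $v$ in $S$ and evaluate its cut, which leads to a child $u\notin S$. If $u\notin P$, we are done. Otherwise $u$ is the top of a component $P'$ of $P\setminus S$, which we leave recursively. The resulting node is not in $S$, since it lies below $v$ on the path of $e$. It is not in another component either, since it is adjacent to $P'$. Thus we have left $P$.

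**Running Time:** Let $y_1,y_2,\dots$ be the values of $y$ at the skeletons visited in one stage, and let $b_1,b_2,\dots$ be the corresponding values of $b$. We have
$$\log y_1\le2\log s,\qquad\log y_{j+1}\le\Big(1-\frac1{2c}\Big)\log y_j,\qquad\log y_j>\log X\ge1.$$
Hence $O(\Lambda)$ skeletons are visited, and $\sum_j\log b_j=O(\sum_j\log y_j)=O(\log s)$. Each skeleton costs $O(\varphi)$ elementary steps and rank queries, or $O(\varphi+\log b_j)$ time with binary search. The final walk costs $O(\varphi)$. This proves Statements 2 and 3.

**Space and Preprocessing:** The structure for the skeleton of $P$ needs
$$O(\varphi\beta^c)=O(\varphi\sqrt y)=O\big(m\sqrt{X\varphi/m}\big)$$
space and expected time. Charge $\sqrt{X\varphi/m}$ to each cut of $P$. The pieces that charge a fixed cut have more than $\varphi$ cuts, and their sizes at least halve at each step. So each cut is charged $O(\sqrt X)$ in total.

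Computing the pieces and skeletons takes $O(s)$ time for each of the $O(\Lambda)$ levels of the recursion. A depth-first traversal of $T$ can maintain the current wall of each direction, and a stack of the directions in use, in constant time per edge. One such traversal yields all values $f(v)$. A second one copies the walls of each skeleton node in $O(\varphi)$ time, which is covered by the charge above. ∎

For integer features, rank queries can be answered by table lookups, and the dependence on $s$ disappears.

**Theorem 4.2.** *For every constant $\varepsilon>0$, Decision Tree Classification in the integer model can be solved with $O(s^{1+\varepsilon})$ space and expected preprocessing time and $O(d_e)$ query time.*

*Proof.* Assume $\varepsilon\le1$ and apply Lemma 4.1 with $\varphi_0=1$ and $X=\lceil s^{\varepsilon/2}\rceil$. Then $\Lambda=O(1)$. The values $\varphi_i$ of the stages that occur sum to $O(d_e)$, so a query uses $O(d_e)$ elementary steps and rank queries.

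For each stored list, say of length $r$, we build a trie. Starting from $[0,U-1]$, split every interval on which the rank is not constant into at most $X$ equal subintervals, rounding the length up. An array holds the rank of each subinterval or a pointer to its own array. The depth is $O(1+\kappa/\varepsilon)=O(1)$, so a rank query takes constant time. At most $r$ intervals are split on each level, so the trie takes $O(rX)$ space and time. The lists have total length $O(sX)$, giving $O(sX^2)=O(s^{1+\varepsilon})$ overall. ∎

**Theorem 4.3.** *For $2\le X\le s$ and $\Lambda=\log(2\log s/\log X)$, Decision Tree Classification in the comparison model can be solved with $O(sX)$ space, $O(s(X+\Lambda))$ expected preprocessing time, and $O(d_e\Lambda+\log s)$ query time. In particular, the query time is $O(d_e+\log s)$ with $O(s^{1+\varepsilon})$ space and $O(d_e\log\log s+\log s)$ with $O(s)$ space.*

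*Proof.* Apply Lemma 4.1 with $\varphi_0=\lceil(\log s)/\Lambda\rceil$ and use binary search. Stage $i$ then takes $O(\varphi_i\Lambda)$ time. The values $\varphi_i$ of the stages that occur sum to $O(\varphi_0+d_e)$, which gives the bound. For the two special cases, take $X=\lceil s^\varepsilon\rceil$ with $\varepsilon\le1$, and $X=2$. ∎

Leaves that are reached often can be found even faster.

**Corollary 4.4.** *Given a probability distribution $p$ on the leaves, $O(s^{1+\varepsilon})$ space suffices in the comparison model to find the leaf $v$ of any example $e$ in $O(d_e+\log(1/p(v)))$ time.*

*Proof.* For each power of two $\varphi$ with $1\le\varphi\le(\log s)/(2c)$, take the root of $T$ and all leaves $u$ with $f(u)\le\varphi$ and $p(u)\ge2^{-\varphi}$. Close this set under lowest common ancestors. The resulting skeleton has at most $2^{\varphi+2}$ nodes, each with at most $\varphi$ walls. By Theorem 3.1, it can be searched in $O(\varphi)$ time, and all these structures together take $O(\sqrt s\log s)$ space.

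Search the skeletons in increasing order of $\varphi$ until a target is a leaf of $T$. If this never happens, use Theorem 4.3. Let $\mu=\max\{f(v),\log(1/p(v))\}$. If some skeleton has $\varphi\ge\mu$, we stop within $O(\mu)$ time. Otherwise $\log s=O(\mu)$, and the total time $O(d_e+\log s)$ is again $O(\mu)$. Finally, $f(v)\le2d_e$. ∎

We return to the problem that motivated our question. Decision Tree Replacement asks whether $k$ cuts of a reasonable tree can be pruned by subtree replacement so that at most $t$ of the $n$ training examples are misclassified. Harviainen et al. (2025, Corollary 3.3) solve it in $O(\min\{k^2,t^2\}\cdot s+nd\log^2s)$ time.

**Corollary 4.5.** *Decision Tree Replacement can be solved in $O\big(\min\{k^2,t^2\}\cdot s+n(d_T\log\log s+\log s)\big)$ expected time.*

*Proof.* Find the leaves of all examples using Theorem 4.3 with $X=2$, and add up the class counts bottom-up. Since the tree is reasonable, $s\le n$, so the preprocessing fits within the bound. Given the class counts at all nodes, the dynamic program of Harviainen et al. (2025, Theorem 3.1) finishes in $O((1+\min\{k^2,t^2\})\cdot s)$ time. ∎

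## 5 Lower Bounds for Classification

We first observe that our bounds with $O(s^{1+\varepsilon})$ space are optimal for each individual tree.

**Proposition 5.1.** *Suppose that every leaf of $T$ is reached by some admissible example. Any deterministic algorithm for Decision Tree Classification reads at least $d_e$ entries of every example $e$. In the comparison model, it also makes at least $\log(s+1)$ comparisons in the worst case. If the leaf of a random example has distribution $p$, it makes at least $\sum_vp(v)\log(1/p(v))$ comparisons in expectation.*

*Proof.* Suppose that a cut $u$ on the path of $e$ tests a feature $i$ that is not read. Some example $e'$ reaches the other child of $u$. Replacing $e[i]$ by $e'[i]$ changes the leaf but not the output, a contradiction. In the comparison model, the sequences of outcomes form a prefix-free binary code that determines the leaf. This gives the other two bounds. ∎

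The space in Theorem 4.2 is also essentially optimal, because for $d=1$ our problem includes predecessor search. For $s$ keys of $3\log s$ bits and words of that length, deterministic predecessor search with $s^{1+o(1)}$ words needs a superconstant number of memory probes (Pătraşcu and Thorup, 2006).

Finally, we show that our running times cannot be obtained from an equivalent decision tree of polynomial size, even if that tree only has to output the correct class. Let $T_d$ be the following tree. Its cuts form a path that tests $e[j]\le\theta$ for $\theta=0,\dots,d-1$ and, for each $\theta$, for $j=1,\dots,d$. The left child of such a cut is a leaf labeled by the parity of $\theta$. The right child of the last cut is labeled by the parity of $d$.

This tree has $s=d^2$ cuts and computes the parity of $\min_je[j]$ on $[0,d]^d$. Every leaf contains a point of this grid, so $T_d$ is reasonable for a data set with one such point per leaf. Both Theorem 4.2 and Theorem 4.3 classify with $T_d$ in $O(d)$ time.

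**Theorem 5.2.** *Let $\alpha\ge2$ and $d\ge\alpha^5$ be integers. Every decision tree of depth at most $\alpha d$ that assigns the same classes as $T_d$ on $[0,d]^d$ has at least $d^{\log d/(40\log\alpha)}$ leaves.*

Thus, depth $O(d)$ requires $s^{\Omega(\log s)}$ leaves, and polynomial size requires depth $d^{1+\Omega(1)}$.

*Proof.* **Outline:** We follow the example in which all features are maximal. Along its path, the tree must raise its lower bound on every feature to the maximum. If it often does so in large steps, many hard subproblems branch off the path. Otherwise, it uses up much of its depth.

Let $L(n,M,h)$ be the least number of leaves of a tree of depth at most $h$ that computes the parity of the minimum on $[0,M]^n$, or $\infty$ if there is none. Call a set of examples an *$(n,M)$-window* if at least $n$ features range independently over a common interval $[x,x+M]$ and all other features are fixed to values of at least $x+M$. A tree of depth at most $h$ that is correct on such a window has at least $L(n,M,h)$ leaves. To see this, fix surplus features to $x+M$, shift the thresholds, and exchange the two labels if $x$ is odd.

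We claim that, for positive integers $M,r$, $q\ge2$, and $n>2r$,
$$L(n,qM,h)\ \ge\ \min\big\{\,r\cdot L(n-2r,M,h),\ \ L(n-2r,M,h-(q-1)r)\,\big\}.\tag{1}$$

**Proof of the Recurrence:** Take a tree attaining $L(n,qM,h)$. By minimality, every node is reached by a grid point, and we may take all thresholds from $[0,qM-1]$. Follow the path of $(qM,\dots,qM)$, which always turns right. The grid points reaching its current node are those with $e[j]\ge a_j$ for all $j$. Here $a_j$ is one plus the largest threshold seen so far in feature $j$, or $0$ if there is none. At the leaf, all $a_j$ equal $qM$, since otherwise the leaf would contain examples of both parities.

The *level* of feature $j$ is $\lceil a_j/M\rceil$. Let $\ell$ be the $2r$-th largest level. It is nondecreasing along the path and goes from $0$ to $q$. Call a feature *low* if its level is at most $\ell$. All but at most $2r-1$ features are low. A cut with threshold $\theta$ on the path is a *jump* if $\theta\ge(\ell+1)M$, where $\ell$ is taken just before the cut.

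*Case 1: There are at least $r$ jumps.* Consider a jump with feature $j$ and threshold $\theta$. Its left child is reached by a grid point, so $\theta\ge a_j$. Fix $e[j]=\theta$, let the other low features range over $[\ell M,(\ell+1)M]$, and fix all remaining features to $qM$. This is an $(n-2r,M)$-window, and all its examples reach the left child of the jump. The left subtrees of different jumps are disjoint, which gives the first term in (1).

*Case 2: There are fewer than $r$ jumps.* For $i\in[1,q-1]$, consider the first moment at which $\ell\ge i$. Every cut passed so far that is not a jump has $\theta+1\le iM$. Hence the features that occur in no jump have level at most $i$, and in particular $\ell=i$. At least $2r$ features have level at least $i$, and more than $r$ of them occur in no jump. So more than $r$ of the cuts passed so far satisfy $\lceil(\theta+1)/M\rceil=i$.

These cuts are different for different $i$. When $\ell$ first reaches $q-1$, we have therefore passed at least $(q-1)r$ cuts. Let the low features range over $[(q-1)M,qM]$ and fix the others to $qM$. This is an $(n-2r,M)$-window whose examples reach the current node, which gives the second term in (1).

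**Lower Bound:** We have $L\ge1$ always and $L=\infty$ for $h<0$. Induction on $R$ using (1) thus yields
$$L(n,q^R,h)\ \ge\ r^{\,R-h/((q-1)r)}\qquad\text{whenever }n>2rR.$$
Put $q=8\alpha+1$, $R=\lfloor\log d/\log q\rfloor$, and $r=\lfloor d/(3R)\rfloor$. Since $16<q\le\alpha^5\le d$, we have $R\ge1$ and
$$\frac{\log d}{10\log\alpha}\le R\le\frac{\log d}4,\qquad r\ge\frac d{4R}\ge\frac d{\log d}\ge\sqrt d.$$
Moreover, $d>2rR$ and $\alpha d/((q-1)r)=d/(8r)\le R/2$. Therefore
$$L(d,d,\alpha d)\ \ge\ L(d,q^R,\alpha d)\ \ge\ r^{R/2}\ \ge\ d^{\log d/(40\log\alpha)}.\qquad∎$$

## 6 Outlook

With slightly superlinear space, the cost of finding the leaf of an example is now determined up to a constant factor in both models. For integer features, it depends only on how many distinct features the example's path tests. The constant $c$ in our construction is large, and we make no claim about its speed in practice. It would be useful to know whether a simpler set of agents helps on very unbalanced trees.

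One gap remains in the comparison model. With linear space, our bound has the term $d_e\log\log s$, and we do not know whether the factor $\log\log s$ is necessary. Another direction is to maintain the structure while the tree is being pruned. Subtree raising looks challenging here, since a single operation may change the walls of every node in the raised subtree.
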